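# Minimax-Optimal Offline RL with Neural Function Approximation via Quantiles of Perturbed Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen-Tang and Arora proved that value iteration with perturbed rewards (VIPeR), run with wide neural networks and gradient descent, has sub-optimality $\tilde O(\kappa H^{5/2}\tilde d/\sqrt K)$. Here $K$ is the number of episodes, $H$ the horizon, $\kappa$ the optimal-policy concentrability and $\tilde d$ an effective dimension. Under the same completeness and coverage assumptions, we give an algorithm whose sub-optimality on independent episodes is
$$\tilde O\Big(\sqrt{\kappa H^3\Gamma/K}+\kappa H^3\Gamma/K\Big),$$
where $\Gamma$ is an effective dimension of the optimal policy's occupancy. A matching lower bound shows that the sample complexity $\tilde O(\kappa H^3\Gamma/\varepsilon^2)$ is minimax optimal for $\varepsilon\le1$. The algorithm runs in polynomial time and inverts no matrix, and its guarantee does not depend on the number of states. To our knowledge, the rate is new even for linear MDPs. For adaptively collected episodes, the leading term grows by the square root of an effective dimension.

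## 1 Introduction

In offline reinforcement learning (RL), a policy is learned from logged episodes that may cover little beyond the trajectories of one good policy. The standard remedy for poor coverage is pessimism: act on lower confidence bounds for the values (Jin et al., 2021). For a neural network, explicit confidence bounds involve inverting a very large matrix. VIPeR (Nguyen-Tang & Arora, 2023a) avoids this by fitting several networks to randomly perturbed data and taking their minimum.

The guarantee for VIPeR requires about $\kappa^2H^5\tilde d^2/\varepsilon^2$ episodes for accuracy $\varepsilon$. In a tabular MDP, $\kappa H^3|\mathcal S|/\varepsilon^2$ episodes are necessary and sufficient (Li et al., 2024). Even for linear MDPs, the bounds we know of lose a factor of the horizon or of the dimension against this benchmark. This raises a question: *can gradient descent on perturbed data attain the tabular rate, with an effective dimension in place of the number of states?*

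We show that it can. Our algorithm, Q-VIPeR, trains each ensemble member on its own shard of the data and takes a lower quantile of the predictions. A member then has to be pessimistic only with constant probability, for which a variance bound is enough. We obtain variance bounds by feeding the ensemble's estimates back into its regression weights, without any uniform coverage. We also split the data across timesteps only when estimating a small correction to a reference value function. Together these steps remove one power of $\kappa$, two powers of $H$ and one power of the dimension from the sample complexity.

## 2 Related Work

**Randomized value functions and ensembles.** Regression on perturbed targets goes back to Osband et al. (2016). Ishfaq et al. (2021) take a maximum over several such fits for optimism, and VIPeR takes a minimum for pessimism. We also use additive random prior functions (Osband et al., 2018; He et al., 2020). Aggregating estimates from disjoint shards is the median-of-means principle (see Hsu & Sabato, 2016). Cassel & Rosenberg (2026) use quantiles of shard means for bonus-free online exploration.

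**Offline RL with function approximation.** For linear models, the actor-critic method of Zanette et al. (2021) has square-root dependence on the dimension, but its error scales as $H^2$. The general bounds of Nguyen-Tang & Arora (2023b) have the same horizon dependence.

Variance-weighted regression (Zhou et al., 2021) improves the horizon dependence in Yin et al. (2022) and Xiong et al. (2023). These works assume that the feature covariance of the behavior policy has a positive smallest eigenvalue $\lambda_{\min}$. Their confidence multiplier also grows as the square root of the dimension.

Xi & Xie (2026) show that, for a general Bellman-complete class in the discounted setting, offline learning must cost one more factor of $H$ than tabular learning. Our result is consistent with theirs. The completeness assumption of VIPeR applies to all bounded value functions, including squares, and this makes variances learnable.

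Appendix B.1 credits the remaining proof techniques.

## 3 Preliminaries

### 3.1 Episodic Markov decision processes

The MDP has a finite but arbitrarily large state space $\mathcal S$, an action space $\mathcal A$ of size $A$, horizon $H$ and initial law $d_1$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. At step $h$, the law of the reward and next state depends only on $(h,x)$. The reward lies in $[0,1]$ and has mean $r_h(x)$. The next state has law $\mathbb P_h(\cdot|x)$. For $V:\mathcal S\to\mathbb R$, put
$$\mathbb B_hV=r_h+\mathbb P_hV,\qquad \mathrm{Var}_hV=\mathbb P_h(V^2)-(\mathbb P_hV)^2 .$$

A policy $\pi$ has values $V_h^\pi,Q_h^\pi$ and occupancies $d^\pi_h$ on $\mathcal X$. Fix an optimal policy $\pi^*$, possibly randomized, with values $V_h^*,Q_h^*$ and occupancies $d_h^*$. Let $\mathrm{SubOpt}(\pi;s)=V_1^*(s)-V_1^\pi(s)$, and let $\mathrm{SubOpt}(\pi)$ be its mean under $d_1$. The total variance is
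$$\mathbb V^*=\sum_{h=1}^H\mathbb E_{\pi^*}\big[\mathrm{Var}_hV^*_{h+1}(x_h)\big].$$
It is at most $2H^2$ (Lemma B.2).

**Offline regime.** Episode $k\in[K]$ starts from $d_1$ and follows an unknown policy $\mu^k$. The data are *nonadaptive* if the $\mu^k$ are fixed in advance, as with a single behavior policy. They are *adaptive* if $\mu^k$ may depend on earlier episodes.

**Notation.** We write $\nu(q)$ for the mean of $q$ under $\nu$, and $z_\pm=\max\{\pm z,0\}$. The symbol $\lesssim$ hides absolute constants, and $C$ denotes such a constant. The notation $\tilde O$ also hides logarithms, but never $\log|\mathcal S|$ in our bounds.

### 3.2 Overparameterized neural networks

We use the same network as VIPeR. The set $\mathcal X$ lies on the unit sphere of $\mathbb R^d$, and
$$f(x;W)=\frac1{\sqrt m}\sum_{i=1}^m o_i\,(w_i^\top x)_+,\qquad g(x;W)=\frac1{\sqrt m}\big(o_i\,x\,\mathbf 1\{w_i^\top x\ge0\}\big)_{i\le m}.$$
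Gradient descent uses $g$ as the gradient of $f$ in $W$.

At the initialization $W_0$, we draw $w_i=w_{i+m/2}\sim\mathcal N(0,I_d/d)$ and a uniform sign $o_i=-o_{i+m/2}$, independently for $i\le m/2$. The signs are not trained. Thus $f(\cdot;W_0)=0$ and $\|g\|\le1$.

## 4 Algorithm

Q-VIPeR has a resolution parameter $\lambda>0$ and a noise multiplier $\beta\ge1$. It reads the episodes in the order in which they were collected. Each call of LOWER takes the next unread episodes, with one exception. The $H$ computations in a line marked *jointly* read the same episodes, each at its own step.

**Algorithm 1 (Q-VIPeR).**

1. Jointly for all $h$, compute $\underline r_h=\mathrm{LOWER}(h,\text{reward},1,B,Hn)$.
2. Set $V_h^0=0$ for all $h$, and $V^j_{H+1}=0$ for all $j$.
3. For $j=1,\dots,L$:
   - Jointly for all $h$, compute $P_h^{\rm ref}=H\cdot\mathrm{BACKUP}(h,V^{j-1}_{h+1}/H,Hn)$.
   - For $h=H,\dots,1$, compute
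$$P_h^{\rm adv}=2H\cdot\mathrm{BACKUP}\Big(h,\frac{V^j_{h+1}-V^{j-1}_{h+1}+H}{2H},n\Big)-H,$$
$$Q_h^j=\mathrm{clip}_{[0,H-h+1]}\big(\underline r_h+P_h^{\rm ref}+P_h^{\rm adv}\big),\qquad V_h^j=\max_aQ_h^j(\cdot,a).$$
4. Return the greedy policy $\hat\pi$ of $Q^L$.

**Algorithm 2 ($\mathrm{BACKUP}(h,U,n')$, for $U:\mathcal S\to[0,1]$).** Start with $v_0\equiv1$. For $l=1,\dots,L$, compute
$$\begin{aligned}
\underline q_l&=\mathrm{LOWER}\big(h,\ U(s_{h+1}),\ v_{l-1},\ 2B/H,\ n'\big),\\
\underline q'_l&=\mathrm{LOWER}\big(h,\ (1-U(s_{h+1})^2)/2,\ v_{l-1},\ 2B/H,\ n'\big),\\
v_l&=(1-2\underline q'_l-\underline q_l^2)_+ .
\end{aligned}$$
Return $\underline q_L$.

**Algorithm 3 ($\mathrm{LOWER}(h,y,v,b,n')$).** The inputs are a response $y\in[0,1]$ computed from the step-$h$ transition, a variance proxy $v:\mathcal X\to[0,1]$, a norm bound $b$ and a shard size $n'$. Put
$$\sigma(x)^2=\beta^2v(x)+\lambda b^2n'/K .$$
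For each member $i=1,\dots,M$:

1. Read the next $n'$ episodes, obtaining pairs $(x_k,y_k)$ at step $h$.
2. Draw a fresh $W_0$ and independent perturbations $\xi_k\sim\mathcal N(0,60^2\sigma(x_k)^2)$ and $\zeta\sim\mathcal N(0,60^2b^2I_{md})$.
3. Starting from $W_0$, take $J$ gradient steps of size $\eta$ on
$$\frac12\sum_k\frac{b^2}{\sigma(x_k)^2}\Big(f(x_k;W)+g(x_k;W_0)^\top\zeta-y_k-\xi_k\Big)^2+\frac12\|W-W_0\|^2 .$$
4. Set $F_i(x)=f(x;W_J)+g(x;W_0)^\top\zeta$.

Return $\underline q(x)=\mathrm{clip}_{[0,1]}(F_{(M/4)}(x)-1/K)$, where $F_{(M/4)}(x)$ is the $(M/4)$-th smallest of the $F_i(x)$.

Selecting an action takes $3M$ network and gradient evaluations per candidate action. As in VIPeR, this requires neither the dataset nor a covariance matrix.

## 5 Sub-optimality Analysis

**Definition 1 (NTK and target class).** Let $w\sim\mathcal N(0,I_d/d)$. The neural tangent kernel (Jacot et al., 2018) is
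$$K_{ntk}(x,x')=x^\top x'\,\Pr(w^\top x\ge0,\ w^\top x'\ge0)=\mathbb E\,[g(x;W_0)^\top g(x';W_0)].$$
The class $\mathcal Q(b)$ consists of the functions on $\mathcal X$ of the form
$$x\mapsto\mathbb E_w\big[\alpha(w)^\top x\,\mathbf 1\{w^\top x\ge0\}\big],\qquad \sup_w\|\alpha(w)\|\le b .$$

**Assumption 1 (Completeness).** $\mathbb B_hV\in\mathcal Q(B)$ for all $h$ and all $V:\mathcal S\to[0,H+1]$.

This is the completeness assumption of VIPeR. Taking $V$ constant gives $r_h\in\mathcal Q(B)$ and $B\ge H+1$. Applying it to $(H+1)U_+$ and $(H+1)U_-$ and subtracting gives
$$\mathbb P_hU\in\mathcal Q(2B/H)\quad\text{for all }U:\mathcal S\to[-1,1].\tag{1}$$

Fix $\delta\in(0,1)$ and set
$$M=256\Big\lceil\log\frac{13ABK^2}{\delta}\Big\rceil,\quad L=1+\lceil\log_2\log_2(4K)\rceil,\quad n=\Big\lfloor\frac K{5L^2MH}\Big\rfloor,\quad\eta=\frac1{1+K/\lambda}.$$
Choose $m$ and $J$ as in (8) below. Values polynomial in $K,d,B,\beta,\lambda,1/\lambda$ suffice. The algorithm reads $(1+4L^2)MHn\le K$ episodes. If $n=0$, both upper bounds below hold trivially for any policy, so we assume $n\ge1$.

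The first guarantee needs no coverage.

**Theorem 1.** *Suppose Assumption 1 holds and the episodes are i.i.d. Take $\beta=1$ and $\lambda\le H/B^2$, and fix $s_1\in\mathcal S$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi;s_1)\lesssim H\sum_{h=1}^H\mathcal U_h+\frac{H^2}K,\qquad \mathcal U_h=\mathbb E\,\mathbb E_{\pi^*}\big[\|g(x_h;W_0)\|_{\Lambda_h^{-1}}\,\big|\,s_1\big].$$
*Here $\Lambda_h=(H/B)^2I+\sum_{k\le n}g(x_h^k;W_0)g(x_h^k;W_0)^\top$, and the outer expectation is over $W_0$ and the $n$ episodes.*

**Remark 1.** Replacing the ridge $(H/B)^2$ by $1$ changes the multiplier from $H$ to at most $B$. The multiplier in Theorem 1 of VIPeR is $\tilde O\big((B+H\sqrt{\tilde d})\sqrt{\log|\mathcal X|}\big)$. That theorem uses the realized covariance of $K/H$ episodes, which exceeds $n$ by a logarithmic factor.

For the explicit rate we use the coverage assumption of VIPeR.

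**Assumption 2 (Optimal-policy concentrability).** $d_h^*\le\kappa\,d_h^{\mu^k}$ for all $h$ and $k$, almost surely.

**Definition 2 (Effective dimension).** For a distribution $\nu$ on $\mathcal X$ and $t>0$, let
$$\gamma(\nu,t)=\log\det\Big(I+t\big[\sqrt{\nu(x)\nu(x')}\,K_{ntk}(x,x')\big]_{x,x'\in\mathcal X}\Big).$$
Define
$$\Gamma_\lambda=1\vee\max_h\gamma\Big(d_h^*,\frac K{\kappa\lambda}\Big),\qquad\bar\Gamma_\lambda=1\vee\sup_\nu\gamma\Big(\nu,\frac K\lambda\Big).$$
We write $\Gamma$ and $\bar\Gamma$ for their values at $\lambda=H/B^2$.

**Theorem 2 (Main result).** *Suppose Assumptions 1 and 2 hold, and let $\lambda>0$. Take $\beta=1$ for nonadaptive data and $\beta^2\ge\bar\Gamma_\lambda$ for adaptive data. Put $\rho=\beta^2\kappa\Gamma_\lambda L^2M/K$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\lesssim\sqrt{H(H+\mathbb V^*)\rho}+H^3\rho+HB\sqrt{\lambda\kappa\Gamma_\lambda/K}.$$
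*In particular, for nonadaptive data and $\lambda=H/B^2$,*
$$\mathrm{SubOpt}(\hat\pi)=\tilde O\left(\sqrt{\frac{\kappa H^3\Gamma}K}+\frac{\kappa H^3\Gamma}K\right).$$

The algorithm does not need to know $\kappa$, $\Gamma$ or $\mathbb V^*$.

**Corollary 1 (Linear MDPs).** *Replace Assumption 1 by the following condition. There is a known $\varphi:\mathcal X\to\mathbb R^{d_{lin}}$ with $\|\varphi\|\le1$, such that each $\mathbb B_hV$ with $V:\mathcal S\to[0,H+1]$ equals $\varphi^\top\theta$ for some $\|\theta\|\le B$. Run Q-VIPeR with the model $f(x;W)=\varphi(x)^\top(W-W_0)$, with $\beta=1$ and $\lambda=B^{-2}$. Under Assumption 2 with nonadaptive data, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)=\tilde O\left(\sqrt{\frac{\kappa d_{lin}H(H+\mathbb V^*)}K}+\frac{\kappa d_{lin}H^3}K\right).$$

**Theorem 3 (Lower bound).** *Let $H\ge2$, $\kappa\ge2$, $N\ge1$, $B\ge10H\sqrt N$ and $K\ge\kappa HN$. There is a family of two-action MDPs, with a common behavior policy, that satisfies Assumptions 1 and 2 and has $\Gamma\le6N\log(1+KB^2/H)$. For every algorithm, some member of the family has*
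$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\frac1{300}\sqrt{\frac{\kappa H^3N}K}.$$
*The members are also linear MDPs of dimension $2N+4$.*

**Remark 2.** When the leading term of Theorem 2 is at most $1$, it dominates the second term and matches Theorem 3 up to logarithms. Table 1 compares the rates in this regime. The quantities $\Gamma$ and $\tilde d$ are defined at different resolutions and under different distributions. Appendix A compares the two guarantees in terms of $\tilde d$ itself.

| Work | Model | Sub-optimality | Further conditions |
|---|---|---|---|
| Zanette et al. (2021) | linear | $\sqrt{\kappa H^4d_{lin}/K}$ | none |
| Xiong et al. (2023) | linear | $\sqrt{\kappa H^3d_{lin}^2/K}$ | i.i.d., $K\gtrsim d_{lin}^2H^6/\lambda_{\min}$ |
| VIPeR | neural | $\sqrt{\kappa^2H^5\tilde d^2/K}$ | $B\lesssim H\sqrt{\tilde d}$ |
| Theorem 2, adaptive | neural | $\sqrt{\kappa H^3\Gamma\bar\Gamma/K}$ | none |
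| **Theorem 2** | neural | $\sqrt{\kappa H^3\Gamma/K}$ | nonadaptive |
| **Corollary 1** | linear | $\sqrt{\kappa H^3d_{lin}/K}$ | nonadaptive |

*Table 1. Rates up to logarithms. The first two rows are what the published data-dependent bounds give under Assumption 2, for rewards in $[0,1]$.*

## 6 Conclusion

Gradient descent on perturbed data attains the minimax sample complexity $\tilde\Theta(\kappa H^3\Gamma/\varepsilon^2)$ for nonadaptive data and $\varepsilon\le1$. We do not prove optimality for adaptive data or for $1<\varepsilon\le H$. Our lower bound concerns the class of problems with a given effective dimension, and it does not determine the best exponent of $K$ for a fixed, slowly decaying spectrum. The results are theoretical, and we have not optimized the constants or the width.

## A Extended Discussion

Let $\Phi$ be a feature map of $K_{ntk}$, so that $\gamma(\nu,t)=\log\det(I+t\,\nu(\Phi\Phi^\top))$.

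Under Assumption 2 we use the following *thinning* of the data at step $h$. Attach to episode $k$ a coin $\chi_k\in\{0,1\}$ with conditional mean $d_h^*(x_h^k)/(\kappa d_h^{\mu^k}(x_h^k))$. Given the earlier episodes and coins,
$$\Pr(x_h^k=x,\ \chi_k=1)=d_h^*(x)/\kappa.\tag{2}$$
The coins appear only in the analysis.

### A.1 Comparison with other works

**Comparing to VIPeR.** Let $K'=K/H$ be an integer, and let $\mathcal K_h$ be the NTK Gram matrix of a bucket of $K'$ episodes. VIPeR uses
$$\tilde d=\max_h\frac{\log\det(I+\mathcal K_h/\lambda')}{\log(1+K'/\lambda')},\qquad\lambda'=1+H/K\le2 .$$
We claim that $\Gamma_H\le1\vee4\log(1+K')\,\mathbb E\tilde d$.

Put $\Sigma=d_h^*(\Phi\Phi^\top)$ and $A_k=I+\sum_{i\le k}\chi_i\Phi(x_h^i)\Phi(x_h^i)^\top$. We use (2), the bound $\log(1+z)\ge z/2$ on $[0,1]$, and operator convexity of the inverse:
$$\mathbb E\log\det A_{K'}\ge\frac1{2\kappa}\sum_{k=0}^{K'-1}\mathbb E\,\mathrm{tr}(\Sigma A_k^{-1})\ge\frac1{2\kappa}\sum_{k=0}^{K'-1}\mathrm{tr}\big(\Sigma(I+k\Sigma/\kappa)^{-1}\big)\ge\frac12\gamma(d_h^*,K'/\kappa).$$
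The last step compares the sum with an integral. The claim follows because $\log\det A_{K'}\le2\log\det(I+\mathcal K_h/\lambda')$.

Now take $\lambda=H$ in Theorem 2, and recall that $B\ge H$ and $\mathrm{SubOpt}\le H$. For nonadaptive data and any spectrum, this gives
$$\mathrm{SubOpt}(\hat\pi)=\tilde O\Big(BH^{3/2}\sqrt{\kappa(1+\mathbb E\tilde d)/K}\Big).$$
The full bound for VIPeR is $\tilde O\big(\max\{B,H\sqrt{\tilde d}\}\,\kappa H^{3/2}\sqrt{\tilde d/K}\big)$.

Moving to $\lambda=H/B^2$ never worsens our leading term by more than logarithmic factors, since $\Gamma\le B^2\Gamma_H$ by concavity. For finite-rank or exponentially decaying spectra, the usual bounds on $\Gamma$ and $\Gamma_H$ differ only by logarithms. In those cases the factor $B$ disappears.

**Comparing to Zanette et al. (2021).** Since $\min\{H,H^3z\}\le H^2\sqrt z$, Corollary 1 is at least as good as the first row of Table 1 for every $K$, up to logarithms. Those logarithms include $\log A$. Their result also holds under weaker notions of coverage and completeness.

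### A.2 Worst-case rate of the effective dimension

If $x$ and $x'$ are at angle $\vartheta$, then
$$\|\Phi(x)-\Phi(x')\|^2=1-(1-\vartheta/\pi)\cos\vartheta\le2\vartheta .$$
Take an angular $r$-net of $\mathcal X$ of size $N_r=O_d(r^{1-d})$. Projecting onto the span of its features shows that the eigenvalues of $\nu(\Phi\Phi^\top)$ after the first $N_r$ sum to at most $2r$. Hence $\gamma(\nu,t)\le N_r\log(1+t)+2tr$.

Choosing $r=t^{-1/d}$ for $t\ge1$ gives $\gamma(\nu,t)=\tilde O_d(t^{1-1/d})$, a known rate (Kassraie & Krause, 2022). For fixed $d,H,B,\kappa$ and nonadaptive data, Theorem 2 therefore gives $\tilde O(K^{-1/(2d)})$ uniformly over all MDPs satisfying the assumptions. In contrast, the VIPeR bound does not tend to zero once $\tilde d\gtrsim\sqrt K$.

## B Proofs of Theorems 1 and 2

### B.1 Technical review and proof overview

**Technical review.** Several ingredients are standard.

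- Staged variance reduction is due to Sidford et al. (2018). Xie et al. (2021) split offline tabular data across steps only for the advantage term, as we do.
- Lemma B.2 combines the error decomposition of Jin et al. (2021) with a residual form of the total variance argument (Azar et al., 2013; see also Xi & Xie, 2026).
- Dimension-free pointwise widths for independent designs appear in Valko et al. (2013).
- We use the elliptical potential argument (Abbasi-Yadkori et al., 2011), random-feature approximation (Rahimi & Recht, 2008), and the counting of ReLU sign changes (Du et al., 2019).
- Hu & Simchi-Levi (2026) use bounded transition densities to show that small sets of states are rarely visited. Lemma C.4 derives a related property from Assumption 1 alone.

**Proof overview.** Lemma B.1 says that LOWER rarely overestimates, and that its underestimation is governed by the mean of the variance proxy under $d_h^*$. Both loops of the algorithm then obey a square-root recursion. In the inner loop, better estimates give a smaller variance proxy. In the outer loop, a better reference gives a correction with smaller variance.

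We use the following fact for both loops. If $0\le z_l\le z_*+\sqrt{z_*z_{l-1}}$ and $z_0\le Kz_*$, then induction gives $z_l\le(3+K^{2^{-l}})z_*$. In particular,
$$z_l\le5z_*\quad\text{for }l\ge L-1.\tag{3}$$

### B.2 Main lemmas

We evaluate policies from an initial law $d_1'$. It is the point mass at $s_1$ for Theorem 1, and it is $d_1$ for Theorem 2. Let $\nu_h$ be the law of $x_h$ under $\pi^*$ started from $d_1'$. For $E\subseteq\mathcal S$, define
$$\mathrm{reach}_1(E)=d_1(E)+d_1'(E),\qquad\mathrm{reach}_h(E)=\max_x\mathbb P_{h-1}(E|x)\quad(h\ge2).$$
Under any policy and either initial law, $\Pr(s_h\in E)\le\mathrm{reach}_h(E)$.

For a call $c$ of LOWER at step $h(c)$, let $q_c(x)$ be the conditional mean of its response and let $\underline q_c$ be its output. Put
$$\rho_{n'}=\beta^2\kappa\Gamma_\lambda/n'\ge1/K,\qquad\omega=\sqrt{\lambda\kappa\Gamma_\lambda/K}.$$

**Lemma B.1.** *In the setting of either theorem, the following hold with probability at least $1-\delta$.*

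*(i) The sets $E_c=\{s:\underline q_c(s,a)>q_c(s,a)\text{ for some }a\}$ satisfy $\sum_c\mathrm{reach}_{h(c)}(E_c)\le1/K$.*

*(ii) Every call $c=\mathrm{LOWER}(h,y,v,b,n')$ satisfies*
$$\nu_h\big((q_c-\underline q_c)_+\big)\lesssim\begin{cases}(bH/B)\,\mathcal U_h+1/K&\text{for Theorem 1},\\[2pt] \sqrt{\rho_{n'}\nu_h(v)}+\rho_{n'}+b\omega&\text{for Theorem 2}.\end{cases}$$

The proof is in Appendix C.

**Lemma B.2.** *Let $Q_h:\mathcal X\to[0,H-h+1]$ be arbitrary, with greedy policy $\pi$, values $V_h=\max_aQ_h(\cdot,a)$ and $V_{H+1}=0$. Define*
$$e_h=\mathbb B_hV_{h+1}-Q_h,\qquad\mathcal E=\sum_h\nu_h\big((e_h)_+\big),\qquad\mathcal E'=\sup_{\pi'}\sum_h\mathbb E_{\pi'}\big[e_h(x_h)_-\big].$$
*Then*
$$d_1'(V_1^*-V_1^\pi)\le\mathcal E+\mathcal E',\qquad\sum_h\nu_h\big(\mathrm{Var}_h(V^*_{h+1}-V_{h+1})\big)\le2H\mathcal E+H^2\mathcal E' .$$
*Taking $Q\equiv0$ gives $\mathbb V^*\le2H^2$.*

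*Proof.* Let $\Delta_h=V_h^*-V_h\in[-H,H]$. Along a trajectory of $\pi^*$,
$$\Delta_h(s_h)\le Q_h^*(x_h)-Q_h(x_h)=\mathbb P_h\Delta_{h+1}(x_h)+e_h(x_h).\tag{4}$$
Hence $d_1'(\Delta_1)\le\mathcal E$. We also have
$$V_h(s)-V_h^\pi(s)=-\mathbb E_\pi\Big[\sum_{t\ge h}e_t(x_t)\,\Big|\,s_h=s\Big],$$
which completes the first claim. Since $V_h^\pi\le V_h^*$, the same identity gives $\mathbb E_{\pi^*}[\Delta_h(s_h)_-]\le\mathcal E'$. To see this, take $\pi'$ to follow $\pi^*$ before step $h$ and $\pi$ from step $h$ on.

For $z,z'\in[-H,H]$, considering the two signs of $z$ gives $z^2-z'^2\le2H(z-z')_++Hz_-$. Since $\Delta_{H+1}=0$, the sum of variances is at most
$$\sum_h\mathbb E_{\pi^*}\big[\Delta_h(s_h)^2-(\mathbb P_h\Delta_{h+1}(x_h))^2\big].$$
By (4), this is at most $2H\mathcal E+H^2\mathcal E'$. ∎

From now on we work on the event of Lemma B.1. Write $e_h^j,\mathcal E_j,\mathcal E_j'$ for the quantities associated with $Q^j$, where $Q^0=0$.

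The target $\mathbb B_hV^j_{h+1}$ lies in the clipping interval, so clipping increases neither $(e_h^j)_+$ nor $(e_h^j)_-$. Thus $(e_h^j)_+$ is at most the sum of the underestimation errors of $\underline r_h$, $P_h^{\rm ref}$ and $P_h^{\rm adv}$. Also $e_h^j\ge-H$, and $e_h^j\ge0$ outside the sets $E_c$ with $h(c)=h$. Therefore
$$\mathcal E'_j\le H/K.\tag{5}$$

### B.3 Proof of Theorem 1

The reward call has $b=B$. The other calls have $b=2B/H$, and their outputs are scaled by at most $2H$. Lemma B.1(ii) therefore gives $\nu_h((e_h^L)_+)\lesssim H\mathcal U_h+H/K$. Sum over $h$ and apply Lemma B.2 and (5). ∎

### B.4 Proof of Theorem 2

**Step 1: the inner loop.** Consider $\mathrm{BACKUP}(h,U,n')$. Put $q=\mathbb P_hU$, $q'=\mathbb P_h(1-U^2)/2$ and $b=2B/H$. Since $\mathrm{Var}_hU=1-2q'-q^2$,
$$v_l\le\mathrm{Var}_hU+2(q'-\underline q'_l)_++2(q-\underline q_l)_+ .$$
Lemma B.1(ii) then gives
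$$\nu_h(v_l)\le z_*+\sqrt{z_*\nu_h(v_{l-1})},\qquad z_*=\nu_h(\mathrm{Var}_hU)+C(\rho_{n'}+b\omega).$$
As $\nu_h(v_0)=1\le Kz_*$, (3) yields $\nu_h(v_{L-1})\le5z_*$. Applying Lemma B.1(ii) once more, and using $\sqrt{\rho_{n'}b\omega}\le\rho_{n'}+b\omega$, we get
$$\nu_h\big((\mathbb P_hU-\underline q_L)_+\big)\lesssim\sqrt{\rho_{n'}\,\nu_h(\mathrm{Var}_hU)}+\rho_{n'}+B\omega/H.\tag{6}$$

**Step 2: the outer loop.** The choice of $n$ gives $\rho_{Hn}\le10\rho$ and $\rho_n\le10H\rho$. Apply Lemma B.1(ii) to the reward and (6) to the two backups:
$$\nu_h\big((e_h^j)_+\big)\lesssim\sqrt\rho+\sqrt{\rho\,\nu_h(\mathrm{Var}_hV^{j-1}_{h+1})}+\sqrt{H\rho\,\nu_h\big(\mathrm{Var}_h(V^j_{h+1}-V^{j-1}_{h+1})\big)}+H^2\rho+B\omega .$$
Let $T_j=\sum_h\nu_h(\mathrm{Var}_h(V^*_{h+1}-V^j_{h+1}))$. Sum over $h$, using Cauchy–Schwarz and $\mathrm{Var}(X+Y)\le2\mathrm{Var}X+2\mathrm{Var}Y$:
$$\mathcal E_j\lesssim H\sqrt\rho+\sqrt{H\rho(\mathbb V^*+T_{j-1})}+H\sqrt{\rho(T_j+T_{j-1})}+H^3\rho+HB\omega .$$

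By Lemma B.2 and (5), $T_j\le2H\mathcal E_j+H^3\rho$. Put
$$\Psi=\sqrt{H(H+\mathbb V^*)\rho}+H^3\rho+HB\omega .$$
Since $H^3\rho\le\Psi$, we obtain
$$\mathcal E_j\lesssim\Psi+\sqrt{\Psi\mathcal E_j}+\sqrt{\Psi\mathcal E_{j-1}} .$$
Absorbing the middle term gives $\mathcal E_j\le C\Psi+\sqrt{C\Psi\mathcal E_{j-1}}$. As $\mathcal E_0\le H\le K\Psi$, (3) yields $\mathcal E_L\lesssim\Psi$. Finally, $\mathrm{SubOpt}(\hat\pi)\le\mathcal E_L+H/K\lesssim\Psi$. ∎

**Proof of Corollary 1.** Use the kernel $\varphi(x)^\top\varphi(x')$, the class $\mathcal Q(b)=\{\varphi^\top\theta:\|\theta\|\le b\}$ and $g=\varphi$. All proofs apply with these replacements. The approximation and linearization errors in Appendix D vanish, and the Hilbert norm in Lemma C.4 is the least norm of a representing $\theta$. We have $\Gamma_\lambda\le d_{lin}\log(1+KB^2)$ and $HB\omega\le H\sqrt\rho$. ∎

## C Proof of Lemma B.1

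### C.1 Preparation

Fix a call and one of its members. Condition on the member's *past*: all episodes before its shard, together with the randomness of all members trained on those episodes. This fixes the functions $y$ and $v$.

Let $q(x)$ and $\mathrm{var}(x)$ be the conditional mean and variance of the response. By Assumption 1 and (1), $q\in\mathcal Q(b)$, with some representer $\alpha$. Using the initial weights $w_i$, define
$$\phi=g(\cdot;W_0),\qquad\theta^*=m^{-1/2}\big(o_i\alpha(w_i)\big)_{i\le m},\qquad\text{so that }\|\theta^*\|\le b .$$
Write $\phi_k=\phi(x_k)$, $\sigma_k=\sigma(x_k)$ and $\epsilon_k=y_k-q(x_k)$. Set
$$\Lambda=b^{-2}I+\sum_k\phi_k\phi_k^\top/\sigma_k^2,\qquad u(x)=\|\phi(x)\|_{\Lambda^{-1}} .$$
We decompose the member's prediction as $F=q+G+\mathrm{Noise}+\mathrm{Bias}+\mathrm{Rem}$, where
$$G=\phi^\top\Lambda^{-1}\Big(\sum_k\frac{\phi_k\xi_k}{\sigma_k^2}+\frac\zeta{b^2}\Big),\qquad\mathrm{Noise}=\phi^\top\Lambda^{-1}\sum_k\frac{\phi_k\epsilon_k}{\sigma_k^2},\qquad\mathrm{Bias}=-\frac{\phi^\top\Lambda^{-1}\theta^*}{b^2},$$
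and $\mathrm{Rem}$ is the remainder. Given the data and $W_0$,
$$G(x)\sim\mathcal N(0,60^2u(x)^2),\qquad|\mathrm{Bias}(x)|\le u(x).\tag{7}$$

The proxy $v$ might be too small at some sample points. To avoid conditioning on this not happening, put
$$\epsilon_k^\circ=\epsilon_k\mathbf 1\{\mathrm{var}(x_k)\le v(x_k)\}.$$
Define $\mathrm{Noise}^\circ$ with $\epsilon_k^\circ$ in place of $\epsilon_k$, and let $F^\circ=F-\mathrm{Noise}+\mathrm{Noise}^\circ$. Let $\underline q^\circ$ be the output formed from the $F_i^\circ$. If $\mathrm{var}\le v$ at all sample points of the call, then $\underline q^\circ=\underline q$.

### C.2 Intermediate lemmas

**Lemma C.1 (Linearization).** *For each $x$, given the past, $\mathbb E[1\wedge|\mathrm{Rem}(x)|]\le1/(50K)$.*

The proof is in Appendix D.

**Lemma C.2 (One member).** *Given the past, $\Pr(F^\circ(x)\le q(x)+1/K)\ge0.4$ for each $x$. Moreover, $\mathbb E\,\nu_h(1\wedge|F^\circ-q|)\le z$, where $z$ is an absolute constant times the right side of Lemma B.1(ii).*

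*Proof.* **Noise.** We first show that $\mathbb E[(\mathrm{Noise}^\circ(x)/u(x))^2]\le1$, with the convention $0/0=0$.

For nonadaptive data, condition on $W_0$ and all the $x_k$. The $\epsilon_k^\circ$ are then independent and centered, with variances at most $\sigma_k^2$. The second moment of $\mathrm{Noise}^\circ(x)$ is therefore at most
$$\sum_k(\phi(x)^\top\Lambda^{-1}\phi_k)^2/\sigma_k^2\le u(x)^2 .$$

For the adaptive case, and for later use, put $\psi=b\phi/\sigma$, $\psi_k=\psi(x_k)$ and $\Sigma_k=I+\sum_{i\le k}\psi_i\psi_i^\top$. Then
$$\Sigma_{n'}=b^2\Lambda,\qquad\psi\psi^\top\preceq\frac K{\lambda n'}\phi\phi^\top .$$
With $S_k=\sum_{i\le k}\psi_i\epsilon_i^\circ/\sigma_i$, we have $|\mathrm{Noise}^\circ|\le u\,\|S_{n'}\|_{\Sigma_{n'}^{-1}}$. Condition on $W_0$, the earlier episodes and $x_k$, and expand the square:
$$\mathbb E\|S_k\|^2_{\Sigma_k^{-1}}\le\|S_{k-1}\|^2_{\Sigma_{k-1}^{-1}}+\beta^{-2}\|\psi_k\|^2_{\Sigma_k^{-1}} .$$
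Since $\|\psi_k\|^2_{\Sigma_k^{-1}}\le\log(\det\Sigma_k/\det\Sigma_{k-1})$, summing gives
$$\mathbb E\|S_{n'}\|^2_{\Sigma_{n'}^{-1}}\le\beta^{-2}\,\mathbb E\log\det\Sigma_{n'} .$$
Write the determinant in Gram form and apply Jensen's inequality over $W_0$, which is independent of the shard. This gives $\mathbb E\log\det\Sigma_{n'}\le\bar\Gamma_\lambda\le\beta^2$, as required.

**Pessimism.** By (7), $\Pr(G(x)\le-6u(x))\ge0.46$. Markov's inequality gives
$$\Pr\big(|\mathrm{Noise}^\circ(x)|>5u(x)\big)\le0.04,\qquad\Pr\big(|\mathrm{Rem}(x)|>1/K\big)\le0.02 .$$
Together with $|\mathrm{Bias}|\le u$, these prove the first claim.

For the second claim, write $|G+\mathrm{Noise}^\circ+\mathrm{Bias}|=uY$. The bounds above give $\mathbb E\,Y(x)^2\le62^2$ for every $x$. By Lemma C.1, it suffices to bound $\mathbb E\,\nu_h(1\wedge uY)$.

**Error for Theorem 1.** Here the bound on $Y$ also holds given $W_0$ and the $x_k$. Hence $\mathbb E\,\nu_h(uY)\le62\,\mathbb E\,\nu_h(u)$. Since $bH/B\ge1$, we have $\sigma^2\le1+Hb^2/B^2\le2(bH/B)^2$. Therefore
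$$\Lambda\succeq\frac12\Big(\frac B{bH}\Big)^2\Big((H/B)^2I+\sum_{k\le n}\phi_k\phi_k^\top\Big),$$
and $\mathbb E\,\nu_h(u)\le\sqrt2\,(bH/B)\,\mathcal U_h$.

**Error for Theorem 2.** Let $\ell=1\wedge(u^2/\sigma^2)=1\wedge\|\psi\|^2_{\Sigma_{n'}^{-1}}$. Considering $u\le\sigma$ and $u>\sigma$ separately gives $1\wedge uY\le Y\sigma\sqrt\ell+\ell$. The function $\sigma$ is fixed by the past, so Cauchy–Schwarz gives
$$\mathbb E\,\nu_h(1\wedge uY)\le62\sqrt{\nu_h(\sigma^2)\,\mathbb E\,\nu_h(\ell)}+\mathbb E\,\nu_h(\ell).$$

To bound $\mathbb E\,\nu_h(\ell)$, use the coins of (2) and put $A_k=I+\sum_{i\le k}\chi_i\psi_i\psi_i^\top\preceq\Sigma_{n'}$. Since $1\wedge t\le2\log(1+t)$ for $t\ge0$,
$$\frac{n'}\kappa\,\mathbb E\,\nu_h(\ell)\le\mathbb E\sum_k\chi_k\big(1\wedge\|\psi_k\|^2_{A_{k-1}^{-1}}\big)\le2\,\mathbb E\log\det A_{n'} .$$
By (2),
$$\mathbb E[A_{n'}\mid W_0]=I+\frac{n'}\kappa\nu_h(\psi\psi^\top)\preceq I+\frac K{\kappa\lambda}\nu_h(\phi\phi^\top).$$
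Apply Jensen's inequality first over the data and coins, and then over $W_0$ in Gram form. This gives $\mathbb E\log\det A_{n'}\le\Gamma_\lambda$, so $\mathbb E\,\nu_h(\ell)\le2\kappa\Gamma_\lambda/n'$. Substituting $\nu_h(\sigma^2)=\beta^2\nu_h(v)+\lambda b^2n'/K$ completes the proof. ∎

**Lemma C.3 (The ensemble).** *Let $p=e^{-M/128}$. For each $x$, $\Pr(\underline q^\circ(x)>q(x))\le p$. With probability at least $1-p$,*
$$\nu_h\big((q-\underline q^\circ)_+\big)\le128z+1/K .$$

*Proof.* Condition on the past of the first member, which fixes $q$ and $z$. Each $F_i^\circ$ is determined by the past of the next member. So the Azuma–Hoeffding inequality applies to indicators of events about successive members.

If $\underline q^\circ(x)>q(x)$, then fewer than $M/4$ members have $F_i^\circ(x)\le q(x)+1/K$. By Lemma C.2, this has probability at most $e^{-2(0.15)^2M}\le p$.

Call member $i$ *accurate* if $\nu_h(1\wedge|F_i^\circ-q|)\le16z$. Each member is inaccurate with conditional probability at most $1/16$. With probability at least $1-e^{-2M/16^2}=1-p$, at most $M/8$ members are inaccurate.

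On this event, at every $x$ at least $M/8$ accurate members lie at or below $F^\circ_{(M/4)}(x)$. Since $q\in[0,1]$,
$$(q-\underline q^\circ)_+\le\frac1K+\frac8M\sum_{i\text{ accurate}}1\wedge|F_i^\circ-q| .$$
Integrating against $\nu_h$ proves the second claim. ∎

The next lemma replaces the union bound over states.

**Lemma C.4 (Rare sets are hard to reach).** *Let $E\subseteq\mathcal S$ be random, and suppose that $\Pr(s\in E)\le p'$ for every $s$, where $0<p'\le1$. Then $\mathbb E\,\mathrm{reach}_h(E)\le6B\sqrt{p'}$.*

*Proof.* For $h=1$ the expectation is at most $2p'$. Suppose $h\ge2$.

Let $\|q\|_{\mathcal H}$ be the least value of $(\mathbb E_w\|\alpha(w)\|^2)^{1/2}$ over representers of $q$. This is a Hilbert norm. It dominates $\|q\|_\infty$, and it is at most $b$ on $\mathcal Q(b)$.

Take $N=\lceil1/(2p')\rceil$ independent copies $E_i$ of $E$, and put $E_i'=E_i\setminus\bigcup_{j\ne i}E_j$. Given $E_i$, each of its points belongs to $E_i'$ with probability at least $1-(N-1)p'\ge1/2$. Evaluating at a point $x$ that attains $\mathrm{reach}_h(E_i)$ gives
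$$\mathbb E\,\|\mathbb P_{h-1}\mathbf 1_{E_i'}\|_{\mathcal H}\ge\tfrac12\,\mathbb E\,\mathrm{reach}_h(E).$$

The sets $E_i'$ are disjoint. Averaging over independent signs and using (1),
$$\sum_i\|\mathbb P_{h-1}\mathbf 1_{E_i'}\|_{\mathcal H}^2=\mathbb E_\pm\Big\|\mathbb P_{h-1}\sum_i\pm\mathbf 1_{E_i'}\Big\|^2_{\mathcal H}\le(2B)^2 .$$
Cauchy–Schwarz now gives $\frac N2\,\mathbb E\,\mathrm{reach}_h(E)\le2B\sqrt N$. Hence $\mathbb E\,\mathrm{reach}_h(E)\le4B\sqrt{2p'}\le6B\sqrt{p'}$. ∎

### C.3 Proof of Lemma B.1

There are at most $5L^2H\le K$ calls. Define $E_c^\circ$ like $E_c$, but using $\underline q_c^\circ$, and put $X=\sum_c\mathrm{reach}_{h(c)}(E_c^\circ)$. Lemma C.3 gives $\Pr(s\in E_c^\circ)\le Ap$. By Lemma C.4, $\mathbb EX\le6BK\sqrt{Ap}$.

We exclude three events.

1. The error bound of Lemma C.3 fails for some call. This has probability at most $Kp$.
2. $X>1/K$. This has probability at most $K\,\mathbb EX$.
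3. For some call $c$, an episode after the shards of $c$ has $s_{h(c)}\in E_c^\circ$.

For the third event, condition on the algorithm's random seed and on all earlier episodes. This fixes $E_c^\circ$, and the next episode visits it at step $h(c)$ with probability at most $\mathrm{reach}_{h(c)}(E_c^\circ)$. So the third event has probability at most $K\,\mathbb EX$.

The total probability is at most $13BK^2\sqrt A\,e^{-M/256}\le\delta$.

It remains to show that, outside these events, $\underline q_c=\underline q_c^\circ$ for every call. This holds for the reward calls and for the first round of each BACKUP, because there $v\equiv1$.

Suppose it holds for both calls in round $l$ of a BACKUP. The third event does not occur, so at every sample point of round $l+1$,
$$0\le\underline q_l\le\mathbb P_hU,\qquad\underline q_l'\le\mathbb P_h(1-U^2)/2 .$$
Hence $v_l\ge\mathrm{Var}_hU$ at those points. Both responses have variance at most $\mathrm{Var}_hU$, because $t\mapsto(1-t^2)/2$ is 1-Lipschitz on $[0,1]$. The equality therefore holds in round $l+1$, and induction completes the proof. ∎

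## D Proof of Lemma C.1

Put
$$t=K/\lambda,\qquad Z=200K^2\big(1+60\beta+120B(1+\sqrt\lambda)\big),\qquad R=2tZ+1 .$$
We require $J$ and the even integer $m$ to satisfy
$$\max\Big\{Re^{-\eta J},\ \ 2B(1+t)\sqrt{2/m},\ \ \sqrt2\big(R+t(2R+Z)\big)(dR^2/m)^{1/6}\Big\}\le\frac1{200K}.\tag{8}$$

Note that $b\le2B$ and $b^2/\sigma_k^2\le t/n'$. Hence $I\preceq b^2\Lambda\preceq(1+t)I$. Define
$$z_k=y_k+\xi_k-\phi_k^\top\zeta,\qquad\hat\theta=\Lambda^{-1}\sum_k\phi_kz_k/\sigma_k^2,\qquad e=q-\phi^\top\theta^* .$$
Substituting these definitions gives
$$\mathrm{Rem}(x)=\big[f(x;W_J)-\phi(x)^\top\hat\theta\big]-e(x)+\phi(x)^\top\Lambda^{-1}\sum_k\phi_ke(x_k)/\sigma_k^2.\tag{9}$$

**Approximation.** The quantity $\phi(x)^\top\theta^*$ is an average of $m/2$ independent variables bounded by $b$, with mean $q(x)$. So $\mathbb E|e(x)|\le b\sqrt{2/m}$. The shard is independent of $W_0$. Thus the last two terms of (9) have total expected absolute value at most $(1+t)b\sqrt{2/m}\le1/(200K)$.

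**Change in the gradient.** Let $D(x)=\sup_{\|W-W_0\|\le R}\|g(x;W)-\phi(x)\|$, and fix $r>0$. A neuron can change its activation at $x$ only if its initial preactivation has magnitude at most $r$, or if its weight moves by more than $r$. The first event has probability at most $r\sqrt d$. At most $R^2/r^2$ neurons can move that far. Therefore
$$\mathbb ED(x)^2\le r\sqrt d+R^2/(mr^2).$$
Choosing $r^3=R^2/(m\sqrt d)$ gives $\mathbb ED(x)\le\sqrt2(dR^2/m)^{1/6}$. Integrating along a segment also gives
$$|f(x;W)-\phi(x)^\top(W-W_0)|\le RD(x)\quad\text{whenever }\|W-W_0\|\le R .$$

**Gradient descent.** We have $\mathbb E|z_k|\le Z/(200K^2)$. So $\max_k|z_k|\le Z$ except with probability $1/(200K)$. Define
$$\Xi=(2R+Z)\frac t{n'}\sum_kD(x_k),$$
and suppose that $\max_k|z_k|\le Z$ and $\Xi\le1$. Then $\|\hat\theta\|\le tZ$.

Write $\theta_j=W_j-W_0$. The gradient of the loss at $W_j$ equals $b^2\Lambda(\theta_j-\hat\theta)$ plus
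$$\sum_k\frac{b^2}{\sigma_k^2}\Big[g(x_k;W_j)\big(f(x_k;W_j)-\phi_k^\top\theta_j\big)+\big(g(x_k;W_j)-\phi_k\big)\big(\phi_k^\top\theta_j-z_k\big)\Big].$$
If $\|\theta_j\|\le R$, this extra term has norm at most $\Xi$, and so
$$\|\theta_{j+1}-\hat\theta\|\le(1-\eta)\|\theta_j-\hat\theta\|+\eta\,\Xi .$$
By induction, for all $j$,
$$\|\theta_j-\hat\theta\|\le(1-\eta)^j\|\hat\theta\|+\Xi,\qquad\|\theta_j\|\le2tZ+1=R .$$

The bracket in (9) is therefore at most $RD(x)+Re^{-\eta J}+\Xi$ in absolute value. When $\Xi>1$, this expression still bounds the minimum of that absolute value and $1$. By (8), its expectation is at most $2/(200K)$.

Adding the exceptional probability and the approximation error gives $\mathbb E[1\wedge|\mathrm{Rem}(x)|]\le4/(200K)$. ∎

## E Proof of Theorem 3

We embed a tabular construction, of the kind used by Xie et al. (2021) and Li et al. (2024), into the neural class.

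**Construction.** The states are $1,\dots,N$ and two absorbing states $\oplus$ and $\ominus$. The actions are $0$ and $1$. The reward is $1$ at $\oplus$ and $0$ elsewhere, and $d_1$ is uniform on $[N]$.

Let $\epsilon=\frac13\sqrt{\kappa HN/K}\le\frac13$, and index the MDPs by $\tau\in\{\pm1\}^{H\times N}$. From $s\in[N]$ at step $h$, action $a$ leads to

- a uniform state of $[N]$ with probability $1-1/H$;
- $\oplus$ with probability $(1+\epsilon a\tau_{h,s})/(2H)$;
- $\ominus$ with probability $(1-\epsilon a\tau_{h,s})/(2H)$.

The behavior policy $\mu$ plays action $1$ with probability $1/\kappa$ at every state.

**The assumptions.** Embed $\mathcal X$ as an orthonormal basis of $\mathbb R^{2N+4}$. Each $\mathbb B_hV$ is then $x\mapsto\theta^\top x$ for some $\|\theta\|\le2H\sqrt{6N}$. This function has the representer $\alpha\equiv2\theta$, so Assumption 1 holds. The bound on $\Gamma$ follows from $|\mathcal X|\le6N$.

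Under every policy, each $s\in[N]$ has probability $(1-1/H)^{h-1}/N$ at step $h$. The probability of each absorbing state varies between policies by a factor of at most $(1+\epsilon)/(1-\epsilon)\le2$. Choose $\pi^*=\mu$ at the absorbing states. Since $\mu$ gives each action probability at least $1/\kappa$, Assumption 2 holds.

**The risk.** The action gap at $(h,s)$ is $\epsilon(H-h)/(2H)$. Let $w_{h,s}$ be the probability that $\hat\pi$ takes the worse action there. The performance difference identity and $(1-1/H)^{H-1}\ge1/e$ give
$$\mathrm{SubOpt}(\hat\pi)\ge\frac1{eN}\sum_{h=1}^H\sum_{s=1}^N\frac{\epsilon(H-h)}{2H}\,w_{h,s}.$$

Suppose $\tau$ and $\tau'$ differ only at $(h,s)$. By the chain rule, the KL divergence between the two laws of the dataset is at most
$$\frac K{\kappa N}\cdot\frac\epsilon H\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3K\epsilon^2}{\kappa NH}=\frac13 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. So the average of $\mathbb E\,w_{h,s}$ over uniform $\tau$ is at least $1/4$.

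Since $\sum_h(H-h)/(2H)\ge H/8$, the average risk over $\tau$ is at least
$$\frac{\epsilon H}{32e}\ge\frac1{300}\sqrt{\frac{\kappa H^3N}K}.\qquad∎$$
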